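# Proximal Mediation Analysis with One Treatment-Invariant Proxy: Sharp Thresholds and Minimax Rates for Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shan and Li (2026) identify interventional mediation effects from two proxies of an unmeasured treatment-induced confounder. In the categorical case, each proxy must have at least as many levels as the confounder. We determine how far this requirement can be lowered, for categorical data without covariates and at almost every parameter value. In their full causal diagram it cannot be lowered. If treatment has no direct effect on the mediator-inducing proxy, however, the other proxy can be discarded. With $d$ confounder levels and $K$ mediator levels, the remaining proxy then identifies the effects exactly when the outcome has at least $d$ levels and the proxy has at least $(2K-1)d$ levels, or $2K$ levels when $d=2$. The measurement mechanism is unknown. We find the threshold for every size of the second proxy, show that only one of sixteen single-proxy diagrams permits identification, and obtain matching minimax bounds for weak proxies with sufficiently many levels. Under completeness and bridge-existence conditions, the identification results extend to covariates and continuous variables.

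## 1 Introduction

A treatment often changes some intermediate state that goes on to influence both the mediator and the outcome. For example, a drug may cause toxicity, which prompts a dose reduction and also affects recovery. Toxicity itself is not recorded, but a laboratory reading is, and the physician acts on that reading. We ask whether this one measurement can suffice to estimate the effect transmitted through dose reduction.

Natural effects are generally unidentified under such confounding (Avin et al., 2005). Interventional effects remain available when the confounder is observed (VanderWeele et al., 2014; Díaz et al., 2021). Zhang, Shan and Li (2026), hereafter ZSL, handle a hidden confounder by the proximal approach of Miao et al. (2018) and Cui et al. (2024). They use a mediator-inducing proxy $Z$ and an outcome-inducing proxy $W$. Unlike Dukes et al. (2023), they allow $Z$ to affect the mediator. Wu et al. (2026) study path-specific effects with a hidden intermediate confounder, again with two proxies, and exclude that edge.

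The main single-proxy methods need other information. Kuroki and Pearl (2014) and Vollmer et al. (2026) take the measurement mechanism as known. Park et al. (2024) require a proxy that is independent of treatment given the untreated potential outcome. Xu and Gretton (2025) use the outcome as a second proxy, assuming that it is determined by treatment and confounder. Closest to our argument is Tien (2022), who treats $Z$ as an instrument that is valid given the confounder, but retains an informative $W$.

We show that the edge from $Z$ to the mediator, which ZSL tolerate, can itself provide identification. Suppose $Z$ measures the confounder in the same way in both treatment arms. One can then look for signed weights in $Z$ that hold the mediator fixed in one arm, and use the other arm to verify that the weights leave the confounder undisturbed.

The paper makes three contributions. First, we give two identification formulas that do not need $W$, under completeness and bridge-existence conditions. Second, for categorical data without covariates, we find exactly how many levels of $Z$ are needed for almost-everywhere identification. Below each threshold we construct observationally equivalent models with different effects. Third, for sufficiently large fixed alphabets, we show that invariance improves the minimax error from order $1/(\beta\sqrt n)$ to $1/\{\max(\beta,\kappa)\sqrt n\}$, both capped at one. Here $\beta$ measures the relevance of $W$, and $\kappa$ the strength of the effect of $Z$ on the mediator.

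Section 2 treats identification and its limits, and Section 3 treats estimation. Section 4 gives examples with continuous variables, and Section 5 discusses the scope of the results. Proofs are in the supplementary material.

## 2 Nonparametric identification

### 2.1 Preliminaries

We use the notation of ZSL. The treatment is $A\in\{0,1\}$, the mediator is $M$, and the outcome $Y$ is square-integrable. Baseline covariates are $X$. The treatment-induced confounders are $L$, which is observed, and $U$, which is not. The letter $f$ denotes densities and mass functions, and $\bar a=1-a$.

Let $G(a')$ be an independent draw from the law of $M(a')$ given $X$, and put $\psi^{a,a'}=E\{Y(a,G(a'))\}$. The interventional indirect and direct effects are $\psi^{1,1}-\psi^{1,0}$ and $\psi^{1,0}-\psi^{0,0}$. Our first assumption collects Assumptions 1–3 of ZSL.

**Assumption 1 (Causal model).** Consistency holds for $M(a)$ and $Y(a,m)$. The functions $f(a\mid X)$, $f(u,l\mid A,X)$ and $f(m\mid A,U,L,X)$ are positive. Also $Y(a,m)\perp A\mid X$, $M(a)\perp A\mid X$ and $Y(a,m)\perp M\mid A,U,L,X$.

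Write $\mu_a(u,l,m,x)=E(Y\mid a,u,l,m,x)$. The formula of VanderWeele et al. (2014) is
$$
\psi^{a,a'}=E\int\gamma_a(m,X)f(m\mid a',X)\,dm,\qquad
\gamma_a(m,X)=E\{\mu_a(U,L,m,X)\mid A=a,X\}. \tag{1}
$$
It therefore suffices to identify $\gamma_a$.

**Assumption 2 (Proxies).** (i) $Z\perp (W,Y)\mid A,U,L,M,X$; (ii) $W\perp(M,Z)\mid A,U,L,X$.

Both conditions hold in the causal diagram of ZSL. Their Assumption 4 has $Y$ in place of $(W,Y)$ in (i). We allow $W$ to be constant, which is the single-proxy case, and then the two versions coincide.

### 2.2 Proximal identification with a single proxy

We add one exclusion restriction.

**Assumption 3 (Invariance).** $Z\perp A\mid U,L,X$.

In the opening example, this says that the drug changes the reading only through toxicity. Treatment may still affect $U$, $W$, $M$ and $Y$ in any way.

Let $V=(A,L,M,W,Y,X)$. We call a pair $c=(a,m)$ a *cell*. Each result below uses only some parts of the next assumption.

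**Assumption 4 (Completeness).** For square-integrable $g$:

(i) $E\{g(A,U,L,M,X)\mid V\}=0$ implies $g=0$ almost surely.

(ii) $E\{g(U,L,X)\mid A,W,L,X\}=0$ implies $g=0$ almost surely.

(iii) $E\{g(A,U,L,M,X)\mid Z,L,X\}=0$ implies that $g$ is almost surely a function of $(A,U,L,X)$.

Without $W$, part (i) asks that the outcome be informative about $U$. Our first result uses a mediation bridge function.

**Theorem 1.** *Let $M$ take finitely many values, and let Assumptions 1–3 and 4(i) hold. Suppose a square-integrable $q_{am}(Z,L,X)$ satisfies*
$$
E(q_{am}\mid V)=\mathbb I(A\ne a)\quad\text{on the event }(A,M)\neq(a,m). \tag{2}
$$
*Then*
$$
\gamma_a(m,X)=E\{\mathbb I(M=m)\,q_{am}Y\mid A=a,X\}.
$$
*If Assumption 4(ii) also holds, the part of (2) concerning $A=\bar a$ may be replaced by $E(q_{am}\mid A,W,L,X)=1$.*

In arm $a$, equation (2) gives total weight zero to each mediator value other than $m$. In arm $\bar a$, it ensures that every level of $U$ receives total weight one. The weights thus imitate the intervention $M=m$.

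For instance, let $U$, $M$ and $Y$ be binary, with no $W$ and no covariates. The second form of the theorem consists of four linear equations, so a proxy with four levels can suffice.

The next result uses an outcome bridge function and also covers continuous mediators.

**Theorem 2.** *Let Assumptions 1, 2(i) and 4(iii) hold. Suppose a square-integrable $h_{am}(V)$ satisfies*
$$
h_{am}=Y\ \text{ when }(A,M)=(a,m),\qquad E(h_{am}\mid Z,L,X)=0. \tag{3}
$$
*If $M$ is continuous, suppose also that $m$ is in its support and that $E(h_{am}\mid a,u,l,m',x)$ is continuous in $m'$ at $m$, for the conditional laws that define $\mu_a$. Then*
$$
\gamma_a(m,X)=E(h_{am}\mid A=a,X).
$$

Assumption 3 is what makes (3) solvable. Define
$$
t(a,u,l,x)=\mu_a(u,l,m,x),\qquad
t(\bar a,u,l,x)=-\mu_a(u,l,m,x)\frac{f(a\mid u,l,x)}{f(\bar a\mid u,l,x)}. \tag{4}
$$
Invariance gives $E(t\mid U,Z,L,X)=0$. Hence (3) is solved by any function of $V$ that equals $Y$ in cell $(a,m)$ and has conditional mean $t$ given $(A,U,L,M,X)$. This also explains why Assumption 4(iii) does not conclude that $g=0$.

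### 2.3 Sharp thresholds

Now omit $L$ and $X$. Let $U,M,Y,Z,W$ have $d,K,d_Y,d_Z,d_W$ levels, where $d,K,d_Y\ge2$ and $d_Z,d_W\ge1$. The levels of $Y$ are distinct real numbers. The diagram of ZSL, with all its optional edges, gives the factorization
$$
f(a)\,f(u\mid a)\,f(z\mid a,u)\,f(w\mid a,u)\,f(m\mid a,u,z)\,f(y\mid a,u,w,m). \tag{5}
$$
Let $\Theta_{\rm full}$ be the set of strictly positive probability tables in (5). Let $\Theta_{\rm inv}$ be the submodel with $f(z\mid a,u)=f(z\mid u)$. Potential outcomes come from structural equations with independent errors.

Throughout, $\Psi$ is any one of the four means $\psi^{a,a'}$, the indirect effect, or the direct effect. Its *identified set* at a parameter consists of its values at all parameters of the same model with the same observed law. It is *identified* if this set is a point. As in Allman et al. (2009), "almost every" refers to Lebesgue measure on the tables of the model in question.

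**Theorem 3.** *Set $D_{\rm full}=d$ if $d\le d_W$, and $D_{\rm full}=\infty$ otherwise. Set*
$$
D_{\rm inv}=\begin{cases}
d,& d\le d_W,\\
Kd,& d_W<d\le 2d_W,\\
(2K-1)d,& 2d_W<d\le d_Wd_Y,\\
\infty,& d>d_Wd_Y.
\end{cases}
$$
*In either model, with $D$ the corresponding threshold:*

*(i) If $d_Z\ge D$, then $\Psi$ is identified at almost every parameter.*

*(ii) If $d_Z<D$, then at almost every parameter the identified set contains an open interval.*

*Both statements remain true if the edge $A\to W$ is deleted from the model.*

Thus the requirement $\min(d_Z,d_W)\ge d$ of ZSL is optimal for their full diagram. Under invariance it is only the first of three regimes in which identification is possible. Taking $d_W=1$ gives the single-proxy thresholds in the abstract.

The lower bounds hold although $d$ is known. They apply to every method of identification, including methods that use no bridge function.

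**Remark 1.** Invariance has testable implications. Arrange $f(z,m,w,y\mid a)$ as a matrix with rows indexed by $z$. Its rank is at most $(2K-1)d$ in $\Theta_{\rm inv}$. If $d_Z>(2K-1)d$ and $d\le d_Wd_Y$, its rank is larger at almost every point of $\Theta_{\rm full}$. Both facts follow from Section S2.

A single proxy could occupy other positions in the diagram. Remove $W$. Keep all six forward edges among $A,U,M,Y$, in that order, and keep $U\to Z$. Allow an optional edge $A\to Z$, and an optional edge in either direction between $Z$ and each of $M$ and $Y$. This gives sixteen acyclic diagrams, each parametrized by its positive tables.

**Theorem 4.** *In fifteen of these diagrams, for all finite alphabets with $d,K,d_Y\geq2$, the identified set of $\Psi$ contains an open interval at almost every parameter. The exception has $Z\to M$ as its only optional edge. It is governed by $D_{\rm inv}$ with $d_W=1$.*

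Some negative cases are familiar, such as a pure measurement of $U$ with an unknown mechanism. Together they show that identification is lost if the edge $Z\to M$ is deleted or reversed, or if another optional edge is added.

## 3 Estimation

### 3.1 Minimax theory

Theorem 4 suggests that estimation becomes difficult when $Z$ barely affects $M$. We quantify this in the categorical model. Define matrices
$$
R_{am}[z,u]=f(z,m\mid a,u),\qquad P_a[u,w]=f(u,w\mid a),
$$
$$
G_{am}[u,(w,y)]=f(u,w\mid a)\,f(y\mid a,u,w,m).
$$
Let $R_{-c}$ place side by side the $2K-1$ matrices $R_{c'}$ with $c'\ne c$. Put $\ell=(2K-1)d$, and write $\sigma_j$ for the $j$th largest singular value.

Fix $\delta>0$. In either model, let $\Theta(\beta,\kappa)$ contain the parameters whose table entries are at least $\delta$ and which satisfy, for all $a$ and $c$,
$$
\sigma_d(R_c)\ge\delta,\qquad \sigma_d(G_c)\ge\delta,\qquad
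\sigma_d(P_a)\ge\beta,\qquad \sigma_\ell(R_{-c})\ge\kappa.
$$
The third singular value here vanishes when $W$ is irrelevant to $U$. The fourth vanishes when $Z$ has no effect on $M$, or when the mediator mechanism is identical in the two arms. For $n$ independent observations, let
$$
\mathcal R_n(\Theta)=\inf_{\hat\Psi}\sup_{\Theta}E|\hat\Psi-\Psi|.
$$

**Theorem 5.** *Fix alphabets with $d_W,d_Y\ge d$ and $d_Z\ge\ell$. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$, $0\le\beta,\kappa\le\delta_0$ and $n\ge1$,*
$$
\mathcal R_n\{\Theta_{\rm full}(\beta,\kappa)\}\asymp\min\Big\{1,\frac1{\beta\sqrt n}\Big\},\qquad
\mathcal R_n\{\Theta_{\rm inv}(\beta,\kappa)\}\asymp\min\Big\{1,\frac1{\max(\beta,\kappa)\sqrt n}\Big\}.
$$
*Here $1/0=\infty$, and the constants depend only on $\delta$ and the alphabets.*

In the full model, no estimator is uniformly consistent once $\beta=O(n^{-1/2})$. Under invariance with fixed $\kappa>0$, the root-$n$ rate survives even at $\beta=0$.

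### 3.2 Debiased machine learning

We return to the setting with covariates, keeping $M$ finite. Let $\tau(X)=\sum_m\gamma_a(m,X)f(m\mid a',X)$, and define
$$
\begin{aligned}
N={}&\sum_m\frac{f(m\mid a',X)}{f(a\mid X)}\Big[\{q_{am}-\mathbb I(A\ne a)\}h_{am}-\mathbb I(A=a)\gamma_a(m,X)\Big]\\
&+\frac{\mathbb I(A=a')}{f(a'\mid X)}\{\gamma_a(M,X)-\tau(X)\}+\tau(X).
\end{aligned}
$$
The second line is as in Díaz et al. (2021) and ZSL. The first uses the new bridges. Let $\hat\psi$ be the cross-fitted average of $N$ over a fixed number of equal folds (Chernozhukov et al., 2018). Require $\hat h_{am}=Y$ in cell $(a,m)$, and compute $\hat\tau$ from $\hat\gamma_a$ and $\hat f$.

**Proposition 1.** *Let Assumptions 1–3 and 4(i) hold, and fix solutions of (2) and (3) for every $m$. Suppose that, in each fold:*

*(i) the true and fitted nuisance functions are uniformly bounded, except for the outcome bridges in their own cells, and the true and fitted treatment probabilities are bounded away from zero;*

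*(ii) the $L_2$ errors $\epsilon_q,\epsilon_h,\epsilon_\gamma,\epsilon_A,\epsilon_M$ for $q_{am}$, $h_{am}$, $\gamma_a$, $f(A\mid X)$ and $f(m\mid a',X)$, maximized over $m$, are $o_p(1)$;*

*(iii) $\epsilon_q\epsilon_h+\epsilon_\gamma(\epsilon_A+\epsilon_M)+\epsilon_A\epsilon_M=o_p(n^{-1/2})$.*

*Then $\sqrt n(\hat\psi-\psi^{a,a'})$ is asymptotically normal with mean zero and variance $\operatorname{var}(N)$.*

## 4 Examples

Neither example has $W$, $L$ or $X$. The stated distributions serve only to verify the assumptions. The identification formulas do not use them.

**Example 1 (A scalar proxy).** Let $U$ have $d$ levels, with $f(a,u)>0$. Generate
$$
Z\mid A,U\sim N(\lambda_U,1),\qquad
M\mid A,U,Z\sim\text{Bernoulli}\{\operatorname{expit}(\alpha_{AU}+\theta Z)\},
$$
and $Y\mid A,U,Z,M\sim N(\mu_{AUM},1)$. Assume that $\theta\ne0$, that the $\lambda_u$ are distinct, that the $2d$ numbers $\alpha_{au}$ are distinct, and that the $\mu_{aum}$ are distinct within each cell.

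Then Assumptions 1–3, 4(i) and 4(iii) hold, and both bridges exist. One normal proxy and a main-effects logistic mediator model can therefore handle any finite number of latent classes.

**Example 2 (Continuous confounder and mediator).** Let $A$ be a fair coin and $\varepsilon_0,\dots,\varepsilon_5$ independent standard normal variables. Put
$$
U=\nu A+\varepsilon_0,\qquad Z=(U+\varepsilon_1,\varepsilon_2,\varepsilon_3),
$$
$$
M=\alpha A+\lambda U+\theta_A^{\top}(Z_2,Z_3)+\varepsilon_4,\qquad
Y=\chi(A,M)+\eta(A,M)U+\varepsilon_5.
$$
Assume that $\theta_0,\theta_1$ are linearly independent, that $\chi$ is continuous with at most linear growth, and that $\eta$ is continuous and bounded between positive constants.

Then Theorem 2 applies in every cell. It still applies if the analyst observes only an unknown measurable one-to-one transformation of $Z$. Both examples are verified in Section S7.

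## 5 Discussion

In the categorical model of ZSL, the need for an outcome-inducing proxy depends on one edge. If treatment may affect $Z$ directly, a $W$ with at least $d$ levels is generically indispensable. If it may not, a rich enough $Z$ and an informative outcome can replace $W$.

Invariance is most plausible when $Z$ is a downstream reading of $U$. It is doubtful in the application of ZSL, where $Z$ is parental education and precedes the latent socioeconomic status. Theorem 5 also shows that having enough levels does not ensure precise estimates when $\kappa$ is small.

Our necessity results concern categorical variables. For continuous variables we have given sufficient conditions only, and we do not claim that the estimator in Proposition 1 is efficient.

## Supplementary material

### S1 Proofs of Theorems 1 and 2

We condition on $(L,X)$ throughout and drop the subscript $am$.

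*Proof of Theorem 1.* Let $s=E(q\mid A,U,M)$. Assumption 2(i) gives $E(q\mid U,V)=s$, so $E(q\mid V)=E(s\mid V)$. Apply Assumption 4(i) to
$$
\mathbb I\{(A,M)\ne(a,m)\}\{s-\mathbb I(A\ne a)\}.
$$
It follows that $s=\mathbb I(A\ne a)$ outside cell $(a,m)$. In particular $E(q\mid A=\bar a,U)=1$. Invariance and positivity give $E(q\mid A=a,U)=1$.

Under the alternative condition, Assumption 4(i) still gives $s=0$ on $\{A=a,M\ne m\}$. Assumptions 2(ii) and 3 give $E(q\mid A,U,W)=E(q\mid U)$. Assumption 4(ii), applied to $E(q\mid U)-1$, again yields $E(q\mid A=a,U)=1$.

In both cases $E\{\mathbb I(M=m)q\mid A=a,U\}=1$. By Assumption 2(i),
$$
E\{\mathbb I(M=m)qY\mid A=a,U\}=\mu_a(U,m).
$$
Average over $(U,L)$ given $A=a$ and $X$. ∎

*Proof of Theorem 2.* Let $g=E(h\mid A,U,M)$. Assumption 2(i) gives $E(g\mid Z)=E(h\mid Z)=0$. Thus $g=g_0(A,U)$ almost surely, by Assumption 4(iii).

By positivity, for almost every $u$ we have $g(a,u,m')=g_0(a,u)$ for almost every $m'$. This includes $m'=m$ in the discrete case, and extends to $m'=m$ by continuity otherwise. Since $h=Y$ there, $g_0(a,u)=\mu_a(u,m)$. Average over $(U,L)$ as before. ∎

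### S2 Matrix representation

Let $J$ be the matrix that sums over $y$, so that $G_{am}J=P_a$. Let $\mathbf y$ have entry $y$ in position $(w,y)$. Let $F_{am}[z,(w,y)]=f(z,m,w,y\mid a)$ be the observed probabilities, and put $B_a=\sum_mR_{am}$. Writing $\gamma_{am}=\gamma_a(m)$, we have
$$
F_c=R_cG_c,\qquad \gamma_c=\mathbf 1^\top G_c\mathbf y,\qquad \Psi=\sum_c\omega_c\gamma_c. \tag{6}
$$
The weights $\omega_c$ depend only on the law of $(A,M)$. For each choice of $\Psi$, some fixed cell has $\omega_c\ne0$ almost everywhere.

Holding $f(a)$, $P_0$ and $P_1$ fixed, positive matrices $R_c,G_c$ define a point of $\Theta_{\rm full}$ exactly when
$$
\mathbf 1^\top B_a=\mathbf 1^\top,\qquad G_{am}J=P_a. \tag{7}
$$
They define a point of $\Theta_{\rm inv}$ when, in addition, $B_0=B_1=:B$.

For a cell $(a,m)$, consider three linear systems in $q\in\mathbb R^{d_Z}$:
$$
\begin{aligned}
&\text{(Q1)}&&q^\top R_{am}=\mathbf 1^\top;\\
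&\text{(Q2)}&&q^\top R_{am}=\mathbf 1^\top,\quad q^\top R_{am'}=0\ \ (m'\ne m);\\
&\text{(Q3)}&&q^\top R_{am'}=0\ \ (m'\ne m),\quad (q-\mathbf 1)^\top R_{\bar am'}=0\ \ (\text{all }m').
\end{aligned}
$$
They contain $\ell_1=d$, $\ell_2=Kd$ and $\ell_3=(2K-1)d$ equations.

**Lemma 1.** *In either model, with or without $A\to W$, the following hold for all cells at almost every parameter.*

*(a) System (Q$j$) is solvable if and only if $d_Z\ge\ell_j$. In that case its $\ell_j$ coefficient vectors are linearly independent.*

*(b) The matrices $G_c$, $P_a$ and $(P_0,P_1)$ have rank $d$ when, respectively, $d\le d_Wd_Y$, $d\le d_W$ and $d\le2d_W$.*

*Proof.* Column $u$ of $R_{am}$ equals $\pi_{amu}r_{amu}$, where $\pi_{amu}=f(m\mid a,u)$ and $r_{amu}$ is the law of $Z$ given $(a,u,m)$. In $\Theta_{\rm full}$, these probability vectors are free coordinates for the tables of $Z$ and $M$.

In $\Theta_{\rm inv}$, omit the vectors $r_{cu}$ of any one cell. The omitted block $R_c$ is recovered from $B_0=B_1$, and the remaining coordinates range over an open subset of a product of simplices. These smooth changes of coordinates preserve null sets.

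Each system omits a cell, so the vectors $r$ occurring in it are free. Almost everywhere, any $\min(d_Z,\ell_j)$ of them are linearly independent. This proves (a) when $d_Z\ge\ell_j$.

Suppose $d_Z<\ell_j$. In (Q1) or (Q2), set aside the equation $q^\top r_{am1}=1/\pi_{am1}$. Any $d_Z$ of the others determine $q$ without involving $\pi_{am1}$. The equation set aside therefore fails almost everywhere.

In (Q3), set aside $q^\top r_{\bar a11}=1$. Choose $d_Z$ of the other equations, including one with right side zero. They determine a vector $q\ne\mathbf 1$ that does not depend on $r_{\bar a11}$. The equation set aside then confines $r_{\bar a11}$ to a null subset of its simplex. This proves (a).

For (b), minors are polynomials in the tables, so it suffices to find one full-rank point in the closure of the model. A single $G_c$ or $P_a$ is an unrestricted probability table. For $(P_0,P_1)$, assign each $u$ a different pair $(a_u,w_u)$, using both arms. Take $f(u\mid a)>0$ exactly when $a=a_u$, and $f(w_u\mid u)=1$. The rows are then positive multiples of distinct unit vectors. ∎

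For Remark 1, the equation $B_0=B_1$ gives $d$ independent relations among the $2Kd$ columns of the $R_c$. In $\Theta_{\rm full}$ these columns have rank $\min(d_Z,2Kd)$ almost everywhere. Multiplication by matrices $G_c$ of rank $d$ preserves their span.

### S3 Proof of Theorem 3

*Sufficiency.* Take a parameter satisfying Lemma 1, and use primes for any observationally equivalent parameter. In each identifying regime, $R_c$ and $G_c$ have rank $d$. Hence so do $F_c$, $R_c'$ and $G_c'$. In particular, Assumption 4(i) holds at both parameters.

If $d\le\min(d_Z,d_W)$, we use the argument of Miao et al. (2018) and ZSL. Choose $h$ with $P_ah=G_{am}\mathbf y$. Then $F_{am}(Jh-\mathbf y)=0$. Since $R'_{am}$ is injective, $P_a'h=G'_{am}\mathbf y$. Both $\gamma_{am}$ and $\gamma'_{am}$ therefore equal $\sum_wf(w\mid a)h(w)$.

In $\Theta_{\rm inv}$, suppose that $d\le2d_W$ and $d_Z\ge Kd$. A solution of (Q2) has $q^\top B=\mathbf 1^\top$, so it satisfies the alternative equations of Theorem 1. Those equations involve only the observed law. Lemma 1 shows that $B$ and the observable matrix $B(P_0,P_1)$ have rank $d$. Thus $(P_0',P_1')$ has rank $d$, and Assumption 4(ii) holds at both parameters. Theorem 1 gives $\gamma_c=\gamma'_c$ for every cell.

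Finally, suppose that $d\le d_Wd_Y$ and $d_Z\ge(2K-1)d$. A solution of (Q3) satisfies (2), so Theorem 1 again applies at both parameters.

*Necessity.* Fix a cell $(a,m)$ with $\omega_{am}\ne0$ almost everywhere. We construct curves of parameters that preserve $f(a)$, both $P_a$, and every $F_c$. They therefore also preserve the absence of $A\to W$. All entries stay positive for small $|s|$.

**Case 1: $d_Z<d$, in either model.** Since (Q1) is unsolvable, there is $x$ with $R_{am}x=0$ and $\mathbf 1^\top x=1$. Since $d_Y\geq2$, there is $b$ with $b^\top J=0$ and $b^\top\mathbf y=1$. Replace $G_{am}$ by $G_{am}+sxb^\top$. This preserves (7) and $F_{am}$, and changes $\Psi$ by $s\omega_{am}$.

The other cases use the transformation
$$
R_c(s)=R_c(I+sx_cv^\top),\qquad G_c(s)=(I+sx_cv^\top)^{-1}G_c. \tag{8}
$$
Such changes of basis describe the usual ambiguity of finite mixtures (Henry et al., 2014). Here they differ between cells and must be made compatible with one another.

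Transformation (8) preserves each $F_c$. Put $b_{a'}=\sum_{m'}R_{a'm'}x_{a'm'}$, so that $B_{a'}$ changes by $sb_{a'}v^\top$. The curve stays in the model under three conditions:

- $v^\top P_{a'}=0$ in each arm $a'$ containing a nonzero $x_c$;
- $\mathbf 1^\top b_0=\mathbf 1^\top b_1=0$;
- $b_0=b_1$, if the model is $\Theta_{\rm inv}$.

We will always arrange that $v\ne0$ and $\mathbf 1^\top x_{am}=1$. Vectors $x_c$ not specified below are zero. Let $e_1$ be the first unit vector, and fix $m^*\ne m$.

**Case 2: $d>d_W$, in $\Theta_{\rm full}$.** Choose $v$ with $v^\top P_a=0$. Take $x_{am}=e_1$ and $x_{am^*}=-(\pi_{am1}/\pi_{am^*1})e_1$. Then $\mathbf 1^\top b_a=0$.

**Case 3: $d>d_W$ and $d_Z<Kd$, in $\Theta_{\rm inv}$.** Choose $v$ as in Case 2. Since (Q2) is unsolvable, there are vectors $x_{am'}$ with $b_a=0$ and $\mathbf 1^\top x_{am}=1$. Thus $b_0=b_1=0$.

**Case 4: $d>2d_W$ and $d_Z<(2K-1)d$, in $\Theta_{\rm inv}$.** Choose $v$ with $v^\top(P_0,P_1)=0$. Since (Q3) is unsolvable, there are vectors $\xi_c$, $c\ne(a,m)$, such that
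$$
\sum_{m'\ne m}R_{am'}\xi_{am'}=\sum_{m'}R_{\bar am'}\xi_{\bar am'}=:b,\qquad \mathbf 1^\top b=1.
$$
Set $\xi_{am}=0$ and $x_c=e_1-\xi_c$ in every cell. Then $b_0=b_1=Be_1-b$, whose entries sum to zero.

**Case 5: $d>d_Wd_Y$, in $\Theta_{\rm inv}$.** Choose $v$ with $v^\top G_{am^*}=0$, which implies $v^\top P_a=0$. Apply (8) in cell $(a,m)$ only, with $x_{am}=e_1$. To restore $B_a$, replace $R_{am^*}$ by $R_{am^*}-sR_{am}e_1v^\top$. The choice of $v$ ensures that $F_{am^*}$ is unchanged.

In Cases 2–5, (6) gives
$$
\frac{d\Psi}{ds}\Big|_{s=0}=-\sum_c\omega_c(\mathbf 1^\top x_c)(v^\top G_c\mathbf y). \tag{9}
$$
The vectors $v$ and $x_c$ come from linear systems that do not involve the outcome table of cell $(a,m)$. They can be chosen measurably without using that table. It therefore enters (9) only through
$$
-\omega_{am}\sum_uv_u\,f(u\mid a)\,\mu_a(u,m),
$$
which is a nonconstant affine function of the table. By Fubini's theorem, (9) is nonzero almost everywhere. So $\Psi$ ranges over an open interval along the curve. The five cases cover every instance of $d_Z<D$. ∎

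### S4 Proof of Theorem 4

In every diagram, $\Psi=\sum_c\omega_c\gamma_c$ with $\gamma_{am}=E\{Y(a,m)\}$. Fix $(a,m)$ as in Section S3.

*Six diagrams contain $Z\to Y$.* Let $p_u=f(U=u,Z=1,M=m\mid a)$. Let $\pi_u$ be the probability of $M=m$ given its parents, evaluated at $A=a$, $U=u$ and, if $Z$ is a parent, $Z=1$. Choose $b(y)$ with $\sum_yb(y)=0$ and $\sum_yyb(y)=1$.

In the outcome table at $(A,Z,M)=(a,1,m)$, add $sb/p_1$ for $u=1$ and subtract $sb/p_2$ for $u=2$. The observed law is unchanged. Under the intervention $(a,m)$, the pair $(U,Z)=(u,1)$ has probability $p_u/\pi_u$. Hence $\Psi$ changes by $s\omega_{am}(1/\pi_1-1/\pi_2)$, which is nonzero almost everywhere.

*In eight diagrams, $Z$ has no child.* The table $p_u=f(u,\cdot,\cdot,\cdot)$ of $(U,A,M,Y)$ is unrestricted. Let $k_u$ be the conditional table of $Z$ at $U=u$. Make the replacements
$$
p_1\mapsto(1-s)p_1,\qquad p_2\mapsto p_2+sp_1,\qquad k_1\mapsto\frac{k_1-sk_2}{1-s}. \tag{10}
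$$
They preserve the diagram and the observed law $\sum_uk_up_u$. Differentiating $\gamma_{am}=\sum_uf(u\mid a)\mu_a(u,m)$ at $s=0$ gives
$$
f(U=1\mid a)\,\{\mu_a(1,m)-\mu_a(2,m)\}\Big\{\frac{f(m\mid a,U=1)}{f(m\mid a,U=2)}-1\Big\}.
$$
The last factor is nonzero almost everywhere. Only this cell's derivative involves its outcome table, so the Fubini argument following (9) applies.

*The other two diagrams* are $\Theta_{\rm full}$ and $\Theta_{\rm inv}$ with $d_W=1$, and Theorem 3 covers them. ∎

### S5 Proof of Theorem 5

Constants $C$ and $c_i$ below are positive and do not depend on $n,\beta,\kappa$.

*Upper bounds.* Sample frequencies estimate $F_c$ and $\omega_c$ with expected error $O(n^{-1/2})$, using any default distribution if an arm is empty. We clip each $\hat\gamma_c$ to the range of $Y$, which gives the constant bound. It remains to estimate one $\gamma_{am}$. As in Kallus et al. (2021), we fit one bridge and use the other to bound the error.

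In either model, put $p^\top=\mathbf 1^\top P_a$, the observable law of $W$ in arm $a$. A solution of (Q1) with $\|q\|\le C$ satisfies $q^\top F_{am}J=p^\top$. Let $\hat q$ minimize $\|\tilde q^\top\hat F_{am}J-\hat p^\top\|$ over $\|\tilde q\|\le C$. Comparison with $q$ and the triangle inequality give
$$
E\|\hat q^\top F_{am}J-p^\top\|=O(n^{-1/2}).
$$
If $\beta>0$, there is $h$ with $P_ah=G_{am}\mathbf y$ and $\|h\|\le C/\beta$. Then
$$
\hat q^\top F_{am}\mathbf y-\gamma_{am}=(\hat q^\top F_{am}J-p^\top)h.
$$
So $\hat q^\top\hat F_{am}\mathbf y$ has expected error $O\{1/(\beta\sqrt n)\}$.

Now consider $\Theta_{\rm inv}$. For a collection $h=(h_c)$ with $h_{am}=\mathbf y$, put $\rho_{a'}(h)=\sum_{m'}F_{a'm'}h_{a'm'}$. Since $\sigma_d(G_c)\ge\delta$, some such $h$ has $\|h\|\le C$ and $G_ch_c=G_{am}\mathbf y$ for every $c$. It satisfies $\rho_0(h)=\rho_1(h)=BG_{am}\mathbf y$.

Let $\hat h$ minimize $\|\hat\rho_0(h)-\hat\rho_1(h)\|$ subject to $h_{am}=\mathbf y$ and $\|h\|\le C$. As before, $E\|\rho_0(\hat h)-\rho_1(\hat h)\|=O(n^{-1/2})$.

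If $\kappa>0$, system (Q3) has a solution with $\|q\|\le C/\kappa$. It satisfies $q^\top R_{am}=q^\top B=\mathbf 1^\top$, and therefore
$$
\gamma_{am}-\mathbf 1^\top\rho_{\bar a}(\hat h)=q^\top\{\rho_a(\hat h)-\rho_{\bar a}(\hat h)\}.
$$
So $\mathbf 1^\top\hat\rho_{\bar a}(\hat h)$ has expected error $O\{1/(\kappa\sqrt n)\}$. Use this estimator when $\kappa>\beta$, and the first one otherwise.

*Lower bound under invariance.* Start with the diagram that has no $W$ and in which $U\to Z$ is the only edge at $Z$. Choose a parameter at which $B$ and all $G_c$ have rank $d$, and at which $\Psi$ has nonzero derivative along (10). Along that curve, $R_c(s)=B(s)\Pi_c(s)$ with $\Pi_c(s)$ diagonal.

Since $d_Z\ge\ell$, we can choose $d_Z\times d$ matrices $\Delta_{am}$, $m\ge2$, whose concatenation $\Delta$ makes $(B(0),\Delta)$ have rank $\ell$. Put $\Delta_{a1}=-\sum_{m\ge2}\Delta_{am}$. Define
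$$
R_c(s,t)=B(s)\Pi_c(s)+t\Delta_c,
$$
keeping the other tables as on the curve. Adjoin a variable $W$ with only parent $U$, no children, and
$$
f(w\mid u)=(1-t)/d_W+t\,\mathbb I(w=u). \tag{11}
$$
For $|s|\le s_0$ and $0\le t\le t_0$, with $s_0,t_0$ small, these parameters lie in $\Theta_{\rm inv}$. Their table entries, $\sigma_d(R_c)$ and $\sigma_d(G_c)$ are bounded below.

The first $d$ columns of (11) form $tI$ plus a positive semidefinite matrix, so $\sigma_d(P_a)\ge c_1t$.

Next, $R_{-c}$ contains every block of one arm, and these sum to $B(s)$. The omitted block is $B(s)$ minus the other blocks of its own arm. Also $t\Delta_{c'}=R_{c'}-B(s)\Pi_{c'}(s)$ for every $c'$. Thus $(B(s),t\Delta)=R_{-c}Q$ for a matrix $Q$ of bounded norm. After decreasing $c_1$,
$$
\sigma_\ell(R_{-c})\ge \frac{t\,\sigma_\ell(B(s),\Delta)}{\|Q\|}\ge c_1t.
$$

Let $\mathbb P_{s,t}$ be the observed probability vector. It is smooth in $(s,t)$, and $\mathbb P_{s,0}=\mathbb P_{0,0}$. Integrating its mixed derivative gives $\|\mathbb P_{s,t}-\mathbb P_{0,t}\|\le C|s|t$. Its entries are bounded below. Hence, shrinking $s_0,t_0$ if needed,
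$$
\mathrm{KL}(\mathbb P_{s,t},\mathbb P_{0,t})\le Cs^2t^2,\qquad |\Psi(s,t)-\Psi(0,t)|\ge c_2|s|. \tag{12}
$$

Take $t=\max(\beta,\kappa)/c_1$ and $s=c_3\min\{1,1/(t\sqrt n)\}$. For small $\delta_0$ and $c_3$, both parameters lie in $\Theta_{\rm inv}(\beta,\kappa)$, and $n$ times their divergence is at most $1/2$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) then gives a risk of at least $c_2s/4$.

*Lower bound in the full model.* Start from $\Theta_{\rm full}$ without $W$. By Lemma 1 and Section S3, we can choose a parameter at which all $R_c$ and $G_c$ have rank $d$, all $R_{-c}$ have rank $\ell$, and the curve of Case 2 has nonzero derivative.

Adjoin $W$ by (11). Now $\sigma_\ell(R_{-c})$ is bounded below by a constant, $\sigma_d(P_a)\ge c_1t$, and (12) holds by the same argument. Taking $t=\beta/c_1$ finishes the proof. ∎

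### S6 Proof of Proposition 1

Condition on the training folds. The difference $\hat h_{am}-h_{am}$ is a function of $V$ that vanishes in cell $(a,m)$. Equations (2) and (3) therefore give
$$
E[\{q-\mathbb I(A\ne a)\}(\hat h-h)\mid X]=0,\qquad E\{(\hat q-q)h\mid X\}=0.
$$
By (2) and Theorem 1, $E[\{q-\mathbb I(A\ne a)\}h\mid X]=f(a\mid X)\gamma_a(m,X)$.

Abbreviate $f_a=f(a\mid X)$, $g=f(m\mid a',X)$ and $\gamma=\gamma_a(m,X)$. Substitution yields
$$
\begin{aligned}
E(\hat N\mid X)-\tau=\sum_m\Big[&\frac{\hat g}{\hat f_a}E\{(\hat q-q)(\hat h-h)\mid X\}
+\hat g\Big(\frac{f_a}{\hat f_a}-1\Big)(\gamma-\hat\gamma)\\
&+\Big(\frac{f_{a'}}{\hat f_{a'}}-1\Big)\hat\gamma(g-\hat g)-(g-\hat g)(\gamma-\hat\gamma)\Big].
\end{aligned}
$$
In particular $E(N)=\psi^{a,a'}$. By Cauchy–Schwarz and conditions (i) and (iii), the bias is $o_p(n^{-1/2})$.

Conditions (i) and (ii) give $\|\hat N-N\|_2=o_p(1)$. For the terms containing $Y$, truncate $Y$ and use $E(Y^2)<\infty$. Chebyshev's inequality in each held-out fold shows that $\hat\psi$ equals the sample mean of $N$ up to $o_p(n^{-1/2})$. The central limit theorem applies. ∎

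### S7 Verification of the examples

Assumptions 1–3 hold by construction in both examples.

*Example 1.* Let $\phi_u$ be the $N(\lambda_u,1)$ density and $e_{au}(z)=\operatorname{expit}(\alpha_{au}+\theta z)$. The $3d$ functions $\phi_u$ and $\phi_ue_{au}$ are linearly independent. Indeed, a linear relation extends meromorphically to the complex plane, where $\phi_ue_{au}$ alone has a pole at $(i\pi-\alpha_{au})/\theta$. Its coefficient must vanish. The remaining normal densities are independent because their means differ.

The $3d$ functions $f(z,m'\mid a',u)$ from any three cells span the same space, so they too are independent. Inverting their Gram matrix gives a bounded solution of (Q3), with integrals in place of sums. This solves (2).

If $E\{g(A,U,M)\mid Z\}=0$, the coefficient of $\phi_ue_{au}$ shows that $g(a,u,1)=g(a,u,0)$. This is Assumption 4(iii).

Within each cell the $d$ outcome densities are linearly independent, which gives Assumption 4(i). Their Gram matrices also provide bounded functions of $Y$ with conditional means (4) in the cells other than $(a,m)$. Thus (3) is solvable.

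*Example 2.* Put $T=\{Y-\chi(A,M)\}/\eta(A,M)$ and $v=\eta(A,M)^{-2}$. Given $(A,U,M,Z)$, the variable $T$ is $N(U,v)$. With $b=(2a-1)\nu$, the odds in (4) equal $\exp\{b(U-\nu/2)\}$. Define
$$
h_{am}=\begin{cases}
\chi(a,m)+\eta(a,m)T,&A=a,\\
-\{\chi(a,m)+\eta(a,m)(T-bv)\}\exp\{b(T-\nu/2)-b^2v/2\},&A=\bar a.
\end{cases}
$$
This function is square-integrable, equals $Y$ in cell $(a,m)$, and has conditional mean (4). It therefore satisfies (3) and the continuity condition.

For Assumption 4(iii), let $S_a=\theta_a^\top(Z_2,Z_3)$. Then $E(g\mid Z,A=a)=H_a(Z_1,S_a)$ for some function $H_a$, and $E(g\mid Z)=0$ reads
$$
f(A=0\mid Z_1)H_0(Z_1,S_0)+f(A=1\mid Z_1)H_1(Z_1,S_1)=0.
$$
The vector $(Z_1,S_0,S_1)$ has a positive density on $\mathbb R^3$. Hence each $H_a$ is almost everywhere free of its second argument.

Given $Z$ and $A=a$, the pair $(U,M)$ is normal with a fixed nonsingular covariance. Its mean is an invertible affine function of $(Z_1,S_a)$, and changing $S_a$ shifts only the mean of $M$. Completeness of the normal location family gives $g(a,u,m+r)=g(a,u,m)$ almost everywhere, for every $r$. By Fubini's theorem, $g$ is almost surely free of $M$. ∎
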